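# A short proof of the NP-hardness of cooperative item collecting

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, a short proof is given of the theorem of Karuno and Tanaka that problem CIC (cooperative item collecting) is NP-hard. The vertices of a graph are taken as the players, and each edge is replaced by two items with opposite signals. The total weighted profit of every reversing vector is then exactly the size of the corresponding cut. No auxiliary player and no choice of special costs is needed. The proof works with unit profits, unit costs and exactly two signaling players per item, for every fixed coefficient of the objective function and every fixed budget ratio between one half and one. In particular, the problem is shown to be strongly NP-hard, both with an enough budget and with a non-enough budget.

**Key words**: Cooperative item collecting, Directed bipartite graphs, Arc reversing, Maximum cut, Strong NP-hardness

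## 1. Introduction

In this paper, we revisit the complexity of problem CIC, introduced by Karuno and Tanaka (2017). Players send blue or red signals to items, and each player may pay to exchange the colors of all of his/her signals. An item earns a profit when the signals it receives agree, and the total payment is limited by a budget.

Karuno and Tanaka (2017) proved that problem CIC is NP-hard by a reduction from the 0-1 knapsack problem. Their instances have a non-enough budget and two signaling players per item, and only blue items are rewarded. The reduction introduces auxiliary players whose costs exhaust the budget, and its converse direction rules out the solutions that reverse one of them. Problem CIC generalizes the minimal switching graph problem, a model of constrained via minimization which Tang (2005) states to be NP-complete. The NP-completeness of constrained via minimization itself was proved by Naclerio et al. (1989). These results concern the problem without a budget constraint, and we use neither of them.

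Our proof consists of one identity: on suitable instances, the objective function is the cut function of a given graph. Every reversing vector represents a cut, so there are no unintended solutions to rule out. The only result we cite in the proof is the NP-completeness of the maximum cut problem, which takes the place of that of the knapsack problem.

The ingredients are familiar. Via minimization has long been solved by transforming it into a maximum cut problem (e.g., see Barahona et al., 1988), which is the direction opposite to ours. Replacing an edge by two opposite arcs is the standard reduction from maximum cut to maximum directed cut (e.g., see Braun et al., 2014), and all-equal constraints paired with their complements appear in Demaine et al. (2021). Complementing a reversing vector is the counterpart operation of Karuno and Tanaka (2017). Our contribution is the observation that, in problem CIC, the two opposite arcs make the coefficient of the objective function cancel, so that one short argument covers every coefficient and both kinds of budget.

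## 2. Problem Description

### 2.1. Basic Notations

We follow the notation of Karuno and Tanaka (2017). An instance has a set $I$ of items with profits $p_i>0$, a set $J=\{1,2,\ldots,n\}$ of players with costs $c_j>0$, and a budget $b$ with
$$\max_{j\in J}c_j\le b\le\sum_{j\in J}c_j .$$
The budget is called *enough* if it equals $\sum_{j\in J}c_j$, and *non-enough* otherwise. Initially, each player sends each item a blue signal, a red signal, or no signal. Every player sends at least one signal, and every item receives at least one.

A *reversing vector* $x\in\{0,1\}^n$ exchanges blue and red on all signals of the players $j$ with $x_j=1$. It is *feasible* if $c(x)=\sum_{j\in J}c_jx_j\le b$. Its *counterpart* $\overline{x}$ is given by $\overline{x}_j=1-x_j$.

### 2.2. The Objective Function

Let $I_B(x)$ (resp., $I_R(x)$) be the set of items whose signals are all blue (resp., all red) after the reversal. Given a coefficient $\lambda\in[0,1]$, problem CIC is to maximize
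$$f(x)=(1-\lambda)\sum_{i\in I_B(x)}p_i+\lambda\sum_{i\in I_R(x)}p_i \tag{1}$$
over the feasible vectors $x$. We write $f^*$ for the maximum.

## 3. Complexity Results

We reduce from the following NP-complete problem (Garey et al., 1976).

**SIMPLE MAX CUT**

*Instance:* A simple undirected graph $H=(V,E)$ and a positive integer $K$.

*Question:* Is there a vector $x\in\{0,1\}^V$ for which $\mathrm{cut}(x)=|\{\{u,v\}\in E \mid x_u\ne x_v\}|$ is at least $K$?

We may assume that $H$ has an edge and has no isolated vertex, since deleting isolated vertices does not affect the answer.

**Theorem 1.** *Problem CIC is NP-hard. More precisely, for any fixed rational numbers $\lambda\in[0,1]$ and $\beta\in[1/2,1]$, it is NP-hard on the instances in which all profits and costs are one, $b=\beta n$, and each item initially receives exactly one red signal and one blue signal.*

**Proof.** Let the players be the $n$ vertices of $H$. For each edge $\{u,v\}$, create two items $(u,v)$ and $(v,u)$. Each item receives a red signal from its first vertex and a blue signal from its second. Set all profits and costs to one, and let $b=\beta n$. Every player sends a signal, and $1\le b\le n$ since $n\ge2$. Thus we obtain a valid instance in polynomial time.

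Take any reversing vector $x$ and any edge $\{u,v\}$. If $x_u=x_v$, both items of the edge receive two different colors, and they earn nothing. Otherwise, say $x_u=1$ and $x_v=0$. Then $(u,v)$ is all blue and $(v,u)$ is all red, and together they earn $(1-\lambda)+\lambda=1$. Summing over the edges gives
$$f(x)=\mathrm{cut}(x). \tag{2}$$

The vectors $x$ and $\overline{x}$ define the same cut, and one of them costs at most $n/2\le b$. Hence $f^*$ is the maximum size of a cut of $H$, and the answer to SIMPLE MAX CUT is yes if and only if $f^*\ge K$. ☐

The choice $\lambda=0$ and $\beta=1/2$ gives Theorem 1 of Karuno and Tanaka (2017) in the setting of their proof: a non-enough budget, only blue items rewarded, and two signaling players per item. The choice $\lambda=1/2$ and $\beta=1$ gives the NP-hardness of the minimal switching graph problem, viewed as the special case of problem CIC described in their paper.

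All numbers in the construction are polynomially bounded, so problem CIC is strongly NP-hard. The reduction from the knapsack problem does not show this, because its instances can be solved in pseudo-polynomial time. Those instances do have a special feature which ours lack: their underlying bipartite graphs are disjoint unions of two-edge paths. This feature is not needed for Theorem 1, but it also admits a short argument, which we record in the Appendix.

## 4. Concluding Remarks

In this paper, we derived the NP-hardness of problem CIC from the single identity in Eq. (2). The argument uses unit profits and unit costs, and it applies to every fixed coefficient $\lambda$ and every fixed budget ratio $\beta\in[1/2,1]$.

The identity also bears on the question of approximability raised by Karuno and Tanaka (2017). If the edges of $H$ have positive weights, give each item the weight of its edge as its profit. Then $f(x)$ is the weight of the cut, and the optimal values again coincide. For every $\varepsilon>0$, it is NP-hard to approximate the maximum weight of a cut within a ratio $16/17+\varepsilon$ (Håstad, 2001; Trevisan et al., 2000). The same bound therefore holds for problem CIC with general profits and unit costs, for the same values of $\lambda$ and $\beta$. For future research, it would be interesting to determine the best achievable ratio when the number of signals per item is bounded.

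## Appendix: A Remark on the Reduction from Knapsack

This section is independent of the proof of Theorem 1. Consider a knapsack instance with $m$ items, positive weights $w_i$, positive profits $p_i$, and a capacity $b$ with $\max_i w_i\le b<\sum_i w_i$. Karuno and Tanaka (2017) keep the items and their profits, use $b$ as the budget, and set $\lambda=0$. Item $i$ receives a red signal from a player $i$ of cost $w_i$, and a blue signal from an auxiliary player $m+i$. By Eq. (1),
$$f(x)=\sum_{i=1}^m p_i\,x_i\,(1-x_{m+i}). \tag{3}$$

Resetting every $x_{m+i}$ to zero neither decreases $f(x)$ nor increases $c(x)$. What remains is to maximize $\sum_i p_ix_i$ subject to $\sum_i w_ix_i\le b$, which is the given knapsack problem. Thus the auxiliary players may have any costs in $(0,b]$. They may even be deleted, if one accepts items with a single signaling player.
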